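\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Esep}{E_{\mathrm{sep}}}
\newcommand{\Elb}{E_{\mathrm{lb}}}

\title{Feedback Breaks Separation in the Energy-Distortion Tradeoff for Broadcasting Sufficiently Correlated Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two Gaussian sources with variance $\sigma_s^2$ and correlation $\rho_s\in(-1,1)$ are to be reproduced, each with mean square error $D<\sigma_s^2$, at the two receivers of a symmetric Gaussian broadcast channel. Feedback is noiseless, bandwidth is unlimited, and the noise correlation is $\rho_z\in(-1,1)$. Without feedback, separate source and channel coding minimizes the energy per source sample. We prove that feedback strictly lowers this energy for all parameter values, and that it can destroy the optimality of separation: if $|\rho_s|\ge(1-\rho_z)/(3+\rho_z)$, then at every such $D$ joint coding needs less energy than any source code followed by any feedback code for common and private messages. For fixed $\rho_s$ and $D<\sigma_s^2(1-|\rho_s|)$ we also determine the optimal tradeoff up to $o(1-\rho_z)$ as $\rho_z\to1$. To this order, the energy is the same as if one receiver observed both channel outputs, and separation falls short whenever $\rho_s\ne0$.
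\end{abstract}

\section{Introduction}

The \emph{energy-distortion tradeoff} (EDT) of Jain \emph{et al.} \cite{Jain} is the least energy per source sample that achieves a given distortion when channel uses are free. Murin, Kaspi, Dabora and G\"und\"uz \cite{MKDG} posed this problem for two correlated Gaussian sources and the symmetric Gaussian broadcast channel with feedback (GBCF). They gave a cut-set lower bound and analyzed three schemes. The best of the three in their numerical comparison compresses the sources jointly and sends the result as a common message. It does not use the feedback. Their two feedback schemes, built on the linear codes of \cite{OL} and \cite{AMM}, did no better.

This leaves two basic questions. Does feedback save any energy? If it does, is separate source-channel coding (SSCC) still optimal once the channel code is chosen well?

Without feedback, joint source-channel coding (JSCC) is known to beat SSCC for correlated Gaussian sources when one receiver is stronger than the other \cite{BLT}, \cite{TDS}. That gain is unavailable here. The two receivers are statistically identical, and without feedback SSCC is exactly optimal. Any failure of separation must therefore be caused by the feedback. Feedback codes that send a common description of past channel outputs were developed for independent messages in \cite{Dueck}, \cite{SW} and \cite{VP}. Our schemes also end with such a description, but use it to select among several possible reconstructions of the sources.

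{\bf\slshape Main Contributions:}
All results concern the symmetric model of \cite{MKDG}, with $|\rho_s|,|\rho_z|<1$ and $0<D<\sigma_s^2$. As benchmarks, we first derive a lower bound on the EDT (Theorem~\ref{thm:lb}) and the least energy of SSCC with an arbitrary feedback channel code (Theorem~\ref{thm:sep}). The main results are the following.
\begin{itemize}
\item Feedback strictly reduces the EDT for every $\rho_s$, $\rho_z$ and $D$. Moreover, SSCC is strictly suboptimal at every $D$ if $|\rho_s|\ge(1-\rho_z)/(3+\rho_z)$, and also slightly below this threshold (Theorem~\ref{thm:strict}). This covers every case in which SSCC profits from the source correlation at all. The scheme sends an analog symbol first and decides what it means only after seeing the noise.
\item For fixed $\rho_s$ and $D<\sigma_s^2(1-|\rho_s|)$, we find the exact first-order energy saving due to feedback as $\rho_z\to1$ (Theorem~\ref{thm:first}). The receivers read a random codebook from their channel outputs, and the encoder steers those outputs so that the codebook contains a good pair of reconstructions.
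\end{itemize}
We do not determine the EDT at a fixed $\rho_z$ when $\rho_s\ne0$, and we do not settle whether SSCC is optimal for weakly correlated sources.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:bounds} proves Theorems~\ref{thm:lb}--\ref{thm:strict}, and Section~\ref{sec:first} proves Theorem~\ref{thm:first}. Sections~\ref{sec:num} and~\ref{sec:conc} give numerical values and conclusions.

{\bf\slshape Notation:} Logarithms are natural, $\KL$ is relative entropy, and $*$ is convolution. For densities, $\chi^2(f\|g)=\int(f-g)^2/g$.

\section{Problem Definition}\label{sec:def}

The encoder observes $m$ i.i.d.\ zero-mean Gaussian pairs $(S_{1,j},S_{2,j})$ with variances $\sigma_s^2$ and correlation coefficient $\rho_s$. Receiver $i$, denoted Rx$_i$, observes
\[
Y_{i,k}=X_k+Z_{i,k},\qquad i=1,2,\quad k=1,\dots,n.
\]
The noise pairs are i.i.d.\ zero-mean Gaussian, independent of the sources, with variances $\sigma_z^2$ and correlation coefficient $\rho_z$. We assume $|\rho_s|,|\rho_z|<1$. The input $X_k$ is a function of the sources and of all past outputs of both receivers. Rx$_i$ estimates $S_i^m$ from $Y_i^n$. A $(D,E,m,n)$ code satisfies
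\[
\sum_{j=1}^m\E(S_{i,j}-\hat S_{i,j})^2\le mD\quad(i=1,2),\qquad \sum_{k=1}^n\E X_k^2\le mE .
\]
The EDT $E(D)$ is the least $E$ such that $(D+\epsilon,E+\epsilon,m,n)$ codes exist for every $\epsilon>0$, with $m$ and $n$ unrestricted.

Time sharing shows that $E(D)$ is convex, hence continuous, on $(0,\infty)$. It also shows that a random seed shared by all terminals does not help. Since the two users can exchange roles, it suffices to control the average of their mean square errors (MSEs).

Put
\[
\rho=|\rho_s|,\qquad \beta=\frac{1+\rho_z}{2},\qquad c=\frac{1+\beta}{2},\qquad \lambda_\pm=\frac{1\pm\rho}{2}.
\]
Without feedback, one receiver can run both decoders. The EDT is then the point-to-point tradeoff \cite{Jain} for the source pair, which is the energy of the common-message scheme of \cite{MKDG}:
\begin{equation}\label{eq:E0}
E_0(D)=\sigma_z^2\cdot\begin{cases}
\log\dfrac{\sigma_s^2(1+\rho)}{2D-\sigma_s^2(1-\rho)}, & \sigma_s^2(1-\rho)\le D\le\sigma_s^2,\\[2ex]
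\log\dfrac{\sigma_s^4(1-\rho^2)}{D^2}, & D<\sigma_s^2(1-\rho).
\end{cases}
\end{equation}

In all lemmas and proofs we rescale so that $\sigma_s^2=\sigma_z^2=1$, and change the sign of $S_2$ if needed so that $\rho_s=\rho$. We call half the energy the \emph{cost}, and write $e(D)=E(D)/2$. A common message then costs $1$ per nat. We write $S_\pm=(S_1\pm S_2)/2$, and define $Y_\pm$ and $Z_\pm$ in the same way. Thus $S_+$ and $S_-$ are independent with variances $\lambda_+$ and $\lambda_-$, and
\[
Y_+=X+Z_+,\qquad Y_-=Z_-,
\]
where $Z_+$ and $Z_-$ are independent with variances $\beta$ and $1-\beta$.

\section{Bounds on $E(D)$}\label{sec:bounds}

\subsection{Lower Bound on $E(D)$}

We give $Y_1^n$ to Rx$_2$, as in \cite{OL}, and apply the converse for physically degraded channels with feedback \cite{ElGamal}.

\begin{theorem}\label{thm:lb}
For $0<D\le\sigma_s^2$,
\[
E(D)\ \ge\ \Elb(D)\triangleq\sigma_z^2\left(\log\frac{\sigma_s^2}{D}+\beta\log\frac{\sigma_s^2(1-\rho^2)}{D}\right),
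\]
even if Rx$_2$ observes both channel outputs.
\end{theorem}

\begin{IEEEproof}
Let $\Omega$ be the encoder's input, let $U$ be any function of $\Omega$, and put $\mathcal F_k=(U,Y_1^{k-1},Y_2^{k-1})$. Apply the conditional entropy power inequality to $Y_{1,k}=Y_{+,k}+Z_{-,k}$, followed by the inequality of weighted means. This gives
\[
h(Y_{1,k}|\mathcal F_k)-\tfrac12\log 2\pi e\ \ge\ \beta\left[h(Y_{+,k}|\mathcal F_k)-\tfrac12\log2\pi e\beta\right]=\beta I(\Omega;Y_{1,k},Y_{2,k}|\mathcal F_k).
\]
Also, $I(U;Y_{1,k}|Y_1^{k-1})\le\frac12\log 2\pi e+\frac12\E X_k^2-h(Y_{1,k}|\mathcal F_k)$. Summing over $k$ yields
\begin{equation}\label{eq:deg}
\tfrac12\sum_k\E X_k^2\ \ge\ I(U;Y_1^n)+\beta I(\Omega;Y_1^n,Y_2^n|U).
\end{equation}
For $U=S_1^m$, the distortion constraints make the two mutual informations at least $\frac m2\log\frac1D$ and $\frac m2\log\frac{1-\rho^2}{D}$, respectively.
\end{IEEEproof}

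\subsection{The Best Upper Bound on $E(D)$ via SSCC}

An SSCC scheme consists of a Gray--Wyner source code \cite{GW} and a channel code. The source code produces indices $M_0,M_1,M_2$ at rates $R_0,R_1,R_2$ per sample, and source $i$ is reconstructed from $(M_0,M_i)$. The channel code is any feedback code, linear or not, that reliably delivers independent uniform messages of these rates, with $(M_0,M_i)$ going to Rx$_i$. Let $\Esep(D)$ be the infimum of the energies of such schemes, and put
\[
\rho^*=\frac{1-\beta}{1+\beta}=\frac{1-\rho_z}{3+\rho_z},\qquad D^*=\sigma_s^2\,\frac{(1-\rho)(1+\beta)}{2\beta}.
\]
Note that $D^*<\sigma_s^2$ exactly when $\rho>\rho^*$.

\begin{theorem}\label{thm:sep}
For $0<D\le\sigma_s^2$,
\begin{equation}\label{eq:sep}
\Esep(D)=\begin{cases}
\sigma_z^2(1+\beta)\log(\sigma_s^2/D), & \rho\le\rho^*,\\[.5ex]
E_0(D), & \rho>\rho^*,\ D\ge D^*,\\[.5ex]
\sigma_z^2\left(\log\frac{\beta(1+\rho)}{1-\rho}+(1+\beta)\log\frac{D^*}{D}\right), & \rho>\rho^*,\ D<D^*.
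\end{cases}
\end{equation}
\end{theorem}

We need a channel code. The one below runs the Schalkwijk--Kailath recursion \cite{SK} on the averaged output $Y_+$, and ends with a common message in the spirit of \cite{Dueck}.

\begin{lemma}\label{lem:code}
The rates $(R_0,R,R)$ can be delivered with vanishing maximal error probability at any cost per sample above $R_0+(1+\beta)R$.
\end{lemma}

\begin{IEEEproof}
Let $M_1,M_2\in\mathbb Z_N$ with $N=\lceil e^{mR}\rceil$, and let $\theta=((M_1+M_2)\bmod N)/N$. Fix a small $P>0$. Put $\alpha_k=(1+P/\beta)^{-k}$ and $\hat\theta_0=0$, and let
\[
X_k=\sqrt{P/\alpha_{k-1}}\,(\theta-\hat\theta_{k-1}),\qquad
\hat\theta_k=\hat\theta_{k-1}+\frac{\sqrt{P\alpha_{k-1}}}{P+\beta}\,Y_{+,k}.
\]
By induction, $\E(\theta-\hat\theta_k)^2\le\alpha_k$ and $\E X_k^2\le P$ for every $\theta$. Stop at the first $n$ with $\alpha_n\le N^{-2}$. The cost per sample so far is at most $nP/(2m)$, which tends to $\beta R$ as $m\to\infty$ and then $P\to0$.

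Now $\hat\theta_n=a_1+a_2$, where $a_i$ is a linear function of $Y_i^n$. The integer $K=N\theta-\lfloor Na_1\rfloor-\lfloor Na_2\rfloor$ satisfies $\E K^2\le9$, so $|K|\le m$ with probability tending to one. The encoder sends $M_0$, $K$ and $C=M_1-\lfloor Na_1\rfloor\bmod N$ as one common message, at cost $R_0+R+o(1)$ per sample. The receivers recover $M_1=C+\lfloor Na_1\rfloor$ and $M_2=\lfloor Na_2\rfloor+K-C$, modulo $N$.
\end{IEEEproof}

Through the feedback, the encoder knows the estimation errors of both receivers in any code. It can quantize these errors over many independent blocks, at a rate no larger than the Gaussian rate-distortion function, and send the indices by Lemma~\ref{lem:code}. Hence
\begin{equation}\label{eq:refine}
e(D)\le e(D')+c\log(D'/D),\qquad D\le D'.
\end{equation}
Here and below, clipping the estimates at a large constant makes the effect of rare decoding errors negligible.

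\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
For achievability, quantize $S_+$ with distortion $x\le\lambda_+$ and use the index as $M_0$. This leaves an MSE of $x+\lambda_-$ at each receiver. Private refinement to $D\le x+\lambda_-$ gives the total cost
\[
\tfrac12\log(\lambda_+/x)+c\log\big((x+\lambda_-)/D\big).
\]
The three cases of \eqref{eq:sep} correspond to $x=\lambda_+$, $x=D-\lambda_-$ and $x=\lambda_-/\beta$.

For the converse, apply \eqref{eq:deg} to the channel code with $U=(M_0,M_1)$, use Fano's inequality, and average with the symmetric bound. The cost is at least $R_0+c(R_1+R_2)$.

Take the value of $x$ listed above, which satisfies $x\ge\lambda_-$, and put $c'=(x+\lambda_-)/(2x)$. Let $Q$ be the density of $m$ i.i.d.\ Gaussian pairs for which $S_+$ and $S_-$ are independent with variances $x$ and $\lambda_-$. Their correlation coefficient is $1/c'-1$. Gaussian hypercontractivity \cite{Nelson}, in its entropy form \cite{CCE}, states that every law $P$ with marginals $P_1,P_2$ satisfies
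\[
c'\,[\KL(P_1\|Q_1)+\KL(P_2\|Q_2)]\le\KL(P\|Q).
\]
Apply this to the conditional law of the sources given $M_0$, and average. The function $\log Q-c'\log Q_1-c'\log Q_2$ is an affine function of $\sum_j s_{-,j}^2$ alone, and this sum has the same mean under $Q$ as under the source law. Therefore
\[
h(S_1^m,S_2^m|M_0)-c'\sum_ih(S_i^m|M_0)\le h(Q)-c'\sum_ih(Q_i).
\]
We also have $mR_0\ge I(S_1^m,S_2^m;M_0)$ and $mR_i\ge h(S_i^m|M_0)-\frac m2\log2\pi eD$. It follows that
\[
R_0+c'(R_1+R_2)\ge\tfrac12\log(\lambda_+/x)+c'\log\big((x+\lambda_-)/D\big).
\]
In the third case $c'=c$. In the second, $c'\le c$ and the last term vanishes. In the first, $c'\ge c$ and the first term on the right vanishes, so we multiply the inequality by $c/c'\le1$. Each case gives \eqref{eq:sep}.
\end{IEEEproof}

The source coding part of this proof evaluates the symmetric Gaussian Gray--Wyner region, for which see \cite{SG}.

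\subsection{An Upper Bound on $E(D)$ via JSCC}

\begin{theorem}\label{thm:strict}
Fix $\rho_z\in(-1,1)$.
\begin{enumerate}
\item[(a)] $E(D)<E_0(D)$ for all $|\rho_s|<1$ and all $0<D<\sigma_s^2$.
\item[(b)] There is a $\rho_0<\rho^*$, depending only on $\rho_z$, such that $E(D)<\Esep(D)$ for all $\rho_0<|\rho_s|<1$ and all $0<D<\sigma_s^2$.
\end{enumerate}
\end{theorem}

We describe our schemes in terms of \emph{announcements}. In an announcement, the encoder draws a variable $W$ from a conditional law given its current knowledge $\Omega$, and both receivers learn $W$.

\begin{lemma}\label{lem:ann}
Suppose that a scheme for $m$ source pairs makes finitely many channel uses, of total cost $C$, and finitely many announcements $(\Omega_j,W_j)$. If its average MSE is $D'$, then $m\,e(D')\le C+\sum_jI(\Omega_j;W_j)$.
\end{lemma}

\begin{IEEEproof}
The strong functional representation lemma \cite{LE} states that if $I=I(\Omega;W)<\infty$, then $W$ can be generated as a function of $\Omega$ and an independent seed, with $H(W|\text{seed})\le I+O(\log(2+I))$. Apply it to each announcement of $N$ independent parallel copies of the scheme, using shared seeds. The joint law of all variables is unchanged, and the entropy per copy is at most $\sum_jI(\Omega_j;W_j)+o(1)$ as $N\to\infty$. Repeat this many times, compress the announcements losslessly given the seeds, and send them at the end as one common message.
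\end{IEEEproof}

Given a probability measure $\nu$ and a loss $L(\Omega,w)\ge0$, the \emph{Gibbs announcement} draws $W$ from the law proportional to $e^{-L(\Omega,w)}\nu(dw)$. Since $I(\Omega;W)\le\E\,\KL(P_{W|\Omega}\|\nu)$, it satisfies
\begin{equation}\label{eq:gibbs}
I(\Omega;W)+\E L(\Omega,W)\le-\E\log\int e^{-L(\Omega,w)}\nu(dw).
\end{equation}

Quantizing $S_+$ with distortion $x$ has cost $\frac12\log(\lambda_+/x)$ and MSE $x+\lambda_-$. The next lemma shows that feedback reaches strictly below every tangent of this curve.

\begin{lemma}\label{lem:sign}
For each $x\in(0,\lambda_+]$ there is a $D'$ such that
\begin{equation}\label{eq:below}
e(D')+\frac{D'}{2x}<\frac12\log\frac{\lambda_+}{x}+\frac{x+\lambda_-}{2x}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We treat a single source pair. Divide the sources and their estimates by $\sqrt x$, and write the rescaled sources as $t+d$ and $t-d$. Then $t$ and $d$ are independent, and $\E d^2=\lambda_-/x>0$. The term $D'/(2x)$ becomes the mean of
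\[
\mathcal D=\tfrac14\left[(t+d-\hat S_1)^2+(t-d-\hat S_2)^2\right].
\]
Let $\mu=\mN(0,\lambda_+/x-1)$. Consider the Gibbs announcement of $W$ with reference measure $\mu$, with both estimates equal to $W$. If $q$ is the density of $t$, the integral in \eqref{eq:gibbs} equals
\[
F(t,d)=\int e^{-[(t-w)^2+d^2]/2}\mu(dw)=\sqrt{2\pi}\,q(t)\,e^{-d^2/2},
\]
and $-\E\log F$ is the right side of \eqref{eq:below}. We improve on this by adding one more value of $W$, denoted $\star$.

\emph{Step 1: what happens after $W=\star$.} Fix $a>0$ so large that $\pi^2/(4a^2)<\E d^2$, and let $g>0$ be small. The encoder sends the single symbol
\[
X=g\,\psi(t),\qquad \psi(t)=t\tanh(at)-a.
\]
After observing $Y_1$ and $Y_2$, it announces a sign $B\in\{\pm1\}$, and Rx$_i$ outputs
\[
\hat S_i=B(a+gY_i).
\]
Use the Gibbs announcement for $B$, with uniform reference measure and loss $\mathcal D$. Given $(t,d)$, the channel cost plus the bound \eqref{eq:gibbs} equals
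\[
L_g(t,d)=\E\Big[\tfrac12\big(X^2+t^2+d^2+(a+gY_+)^2+g^2Y_-^2\big)-\log\cosh\big(t(a+gY_+)+g\,d\,Y_-\big)\,\Big|\,t,d\Big].
\]
Substitute $Y_+=g\psi(t)+Z_+$ and $Y_-=Z_-$, and expand in $g$. The terms of order $g$ have mean zero. The coefficient of $g^2$ is
\[
\tfrac12\psi^2+a\psi+\tfrac12-t\tanh(at)\,\psi-\tfrac12\sech^2(at)\big(\beta t^2+(1-\beta)d^2\big).
\]
By the definition of $\psi$, this gives
\begin{equation}\label{eq:taylor}
L_g-L_0=\frac{g^2}{2}\Big[1-\psi(t)^2-\sech^2(at)\big(\beta t^2+(1-\beta)d^2\big)\Big]+O(g^3).
\end{equation}
The remainder is at most $g^3$ times a polynomial in $|t|$ and $|d|$, because the first three derivatives of $\log\cosh$ are bounded.

\emph{Step 2: the sign of the gain.} Let $\E_a$ denote expectation when $t$ has the density $q_a$ of $\frac12\mN(a,1)+\frac12\mN(-a,1)$, while $d$ remains independent of $t$ and keeps its law. Let $B'$ be the sign of the mean of the mixture component. Then $B't-a$ is standard normal. Given $t$, it has mean $\psi(t)$ and variance $t^2\sech^2(at)$. Hence $\E_a[\psi^2+t^2\sech^2(at)]=1$, and \eqref{eq:taylor} yields
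\begin{equation}\label{eq:gain}
\E_a[L_g-L_0]=\frac{g^2(1-\beta)}{2}\,\E_a\!\left[\sech^2(at)\,(t^2-\E d^2)\right]+O(g^3).
\end{equation}
The function $q_a(t)\sech^2(at)$ is proportional to $e^{-t^2/2}\sech(at)$. The probability density proportional to $\sech(at)$ has second moment $\pi^2/(4a^2)$. Reweighting it by a decreasing function of $|t|$ can only lower this moment. By the choice of $a$, \eqref{eq:gain} is negative for some $g>0$, which we now fix.

\emph{Step 3: the choice of $W$.} Announce $W$ with reference measure $(1-\eta)\mu+\eta\delta_\star$, giving $\star$ the loss $L_g(t,d)$. When $W\ne\star$, send $X=0$ and announce an independent uniform $B$. Lemma~\ref{lem:ann} and \eqref{eq:gibbs} give
\[
e(D')+\frac{D'}{2x}\le-\E\log\big((1-\eta)F+\eta e^{-L_g}\big).
\]
By monotone convergence, the right derivative of this bound at $\eta=0$ is $1-\E[e^{-L_g}/F]$. Since $e^{-L_0}=\sqrt{2\pi}\,q_a(t)e^{-d^2/2}$, Jensen's inequality gives
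\begin{equation}\label{eq:ratio}
\E\big[e^{-L_g}/F\big]=\E_a\,e^{L_0-L_g}\ge e^{-\E_a[L_g-L_0]}>1 .
\end{equation}
So \eqref{eq:below} holds for small $\eta>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strict}]
Let $f(D)=\frac12\log(\lambda_+/(D-\lambda_-))$ for $\lambda_-<D\le1$. Quantizing $S_+$ shows that $e\le f$. Suppose that $e(D)=f(D)$ for some $D<1$. Since $e$ is convex and $f$ is differentiable, the tangent of $f$ at $D$ would be a supporting line of $e$. This contradicts Lemma~\ref{lem:sign} with $x=D-\lambda_-$. Therefore
\begin{equation}\label{eq:ef}
e(D)<f(D),\qquad\lambda_-<D<1 .
\end{equation}

For $D\ge1-\rho$ we have $E_0(D)=2f(D)$, so (a) follows from \eqref{eq:ef}. For $D<1-\rho$ we have $E_0(D)/2=f(1-\rho)+\log((1-\rho)/D)$, so (a) follows from \eqref{eq:refine} and $c<1$.

For (b), first let $\rho>\rho^*$. Then $\Esep(D)/2$ equals $f(D)$ for $D\ge D^*$, and $f(D^*)+c\log(D^*/D)$ for $D<D^*$. The claim follows from \eqref{eq:ef} and \eqref{eq:refine}.

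It remains to treat $\rho\le\rho^*$ close to $\rho^*$. At $\rho=\rho^*$ we have $\lambda_+=1/(2c)$. Run the proof of Lemma~\ref{lem:sign} there with $x=1/(2c)$, so that $\mu=\delta_0$. Now keep $x,\mu,a,g$ fixed and vary $\rho$. The functions $F$ and $L_g$ do not change, and $-\E\log F=c$ for every $\rho$. By Fatou's lemma, $\E[e^{-L_g}/F]>1$ persists on a neighborhood of $\rho^*$. On this neighborhood, Step 3 gives a $D'$ with $e(D')<c(1-D')$, and in particular $D'<1$. Convexity and $e(1)=0$ imply
\[
e(D)<c(1-D)\le c\log(1/D),\qquad D'\le D<1 .
\]
Finally, \eqref{eq:refine} extends the bound $e(D)<c\log(1/D)=\Esep(D)/2$ to $D<D'$.
\end{IEEEproof}

\begin{remark}
The two estimates differ by $2BgZ_-$. When $t$ is near zero, the two signs describe $t$ almost equally well, and the encoder can favor the one that aligns $BZ_-$ with $d$. The receivers thus gain accuracy on $S_1-S_2$ from an analog symbol that did not depend on $S_1-S_2$. The event is rare, and this proof gives only a small gain.
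\end{remark}

\section{The EDT for Strongly Correlated Noises}\label{sec:first}

At $\rho_z=1$ the two outputs coincide and feedback is useless. We now determine the rate at which it becomes useful as $\rho_z$ decreases.

\begin{theorem}\label{thm:first}
Fix $\sigma_s^2,\sigma_z^2,\rho_s$ and $0<D<\sigma_s^2(1-\rho)$. As $\rho_z\to1$,
\begin{equation}\label{eq:first}
E(D)=\Elb(D)+o(1-\rho_z)=E_0(D)-\frac{1-\rho_z}{2}\,\sigma_z^2\log\frac{\sigma_s^2(1-\rho^2)}{D}+o(1-\rho_z).
\end{equation}
Consequently,
\begin{equation}\label{eq:loss}
\Esep(D)-E(D)=\frac{1-\rho_z}{2}\,\sigma_z^2\log(1+\rho)+o(1-\rho_z).
\end{equation}
\end{theorem}

Theorem~\ref{thm:lb} supplies the lower bound in \eqref{eq:first}. Equation \eqref{eq:loss} follows from \eqref{eq:first} by differentiating \eqref{eq:sep} at $\beta=1$. It remains to prove achievability.

\subsection{Steering the Channel Outputs}

In this section $S=(S_1,S_2)\in\R^m\times\R^m$ denotes a whole source block. It has covariance $\Sigma$ and density $p$, and each $S_i$ has density $p_1$. For $0<\Delta<1-\rho$, let $\varphi$ be the density of $\mN(0,\Delta I_{2m})$ and let $\mu=\mN(0,\Sigma-\Delta I)$. Then $\mu$ is nondegenerate and $p=\mu*\varphi$. Put
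\[
R_{12}(\Delta)=\tfrac12\log\frac{1-\rho^2}{\Delta^2},\qquad \tau=\sqrt{\frac{1-\beta}{\beta}} .
\]
A \emph{decoder pair} consists of a probability measure $\nu$ and two maps $\hat s_i(w,y_i)\in\R^m$, where $y_i\in\R^k$. It defines the probability density
\[
F(s|y_1,y_2)=\int\varphi\big(s-(\hat s_1(w,y_1),\hat s_2(w,y_2))\big)\,\nu(dw).
\]

\begin{lemma}\label{lem:steer}
Let $V\sim\mN(0,I_k)$. Suppose that $\E F(s|V,V)=p(s)$, that $F$ is at least a positive constant times $p$, and that $F$ has bounded derivatives of every order in $(y_1,y_2)$, uniformly in $s$. Let $S$ have density $F(\cdot|V,V)$ given $V$, and let $Z\sim\mN(0,I_k)$ be independent of $(S,V)$. Then
\begin{equation}\label{eq:steer}
\inf_{D'}\Big[e(D')+\frac{D'}{\Delta}\Big]\le R_{12}(\Delta)+1-\frac{1-\beta}{m}\,I(S;V)
+\frac1m\,\E\,\chi^2\big(F(\cdot|V,V)\,\big\|\,F(\cdot|V+\tau Z,V-\tau Z)\big).
\end{equation}
\end{lemma}

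\begin{IEEEproof}
Use the channel in $n$ rounds of $k$ symbols, and let Rx$_i$ form $y_i=(\beta n)^{-1/2}\sum_{r\le n}Y_{i,r}\in\R^k$. Put $V_r=(\beta n)^{-1/2}\sum_{r'\le r}Y_{+,r'}$. The inputs will depend only on $S$ and on past values of $Y_+$. Hence $y_1=V_n+\tau Z$ and $y_2=V_n-\tau Z$, with $Z$ standard normal and independent of $(S,V_n)$.

After these rounds, make the Gibbs announcement of $w$ with loss $\sum_i\|S_i-\hat s_i(w,y_i)\|^2/(2\Delta)$. The mean of this loss is $mD'/\Delta$. By Lemma~\ref{lem:ann} and \eqref{eq:gibbs},
\begin{equation}\label{eq:total}
m\Big[e(D')+\frac{D'}{\Delta}\Big]\le\E\Big[\tfrac12\sum_r\|X_r\|^2+G_S(V_n)\Big]-m\log2\pi\Delta,
\end{equation}
where $G_s(v)=-\E\log F(s|v+\tau Z,v-\tau Z)$.

For the inputs we discretize the F\"ollmer drift \cite{Follmer}, \cite{BD}. Let
\[
H_s(u,v)=-\beta\log\E\exp\big(-G_s(v+\sqrt{1-u}\,V)/\beta\big),\qquad0\le u\le1 .
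\]
This function has bounded derivatives, uniformly for $s$ in a compact set. It satisfies $H_s(1,\cdot)=G_s$ and
\[
\partial_uH_s+\tfrac12\nabla^2H_s=\|\nabla H_s\|^2/(2\beta),
\]
where $\nabla^2$ is the Laplacian in $v$. Send $X_r=-(\beta n)^{-1/2}\nabla H_s(\frac{r-1}n,V_{r-1})$. By Taylor's formula and this equation,
\[
\E\Big[\tfrac12\|X_r\|^2+H_s\big(\tfrac rn,V_r\big)-H_s\big(\tfrac{r-1}n,V_{r-1}\big)\,\Big|\,S=s\Big]=O(n^{-3/2}).
\]
So the conditional mean of the bracket in \eqref{eq:total} tends to $H_s(0,0)$, uniformly on compact sets. For $s$ outside a large compact set we send zeros. The effect of this is negligible, because $|G_s(v)|$ is at most a constant times $1+\|s\|^2$.

The Gibbs variational inequality gives $H_s(0,0)\le\beta\,\KL(P_{V|S=s}\|P_V)+\E[G_s(V)|S=s]$. Therefore
\[
\E H_S(0,0)\le\beta I(S;V)+h(S|V)+\E\,\KL\big(F(\cdot|V,V)\,\big\|\,F(\cdot|V+\tau Z,V-\tau Z)\big).
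\]
To finish, use $\KL\le\chi^2$, $h(S|V)=h(S)-I(S;V)$ and $h(S)-m\log2\pi\Delta=m(R_{12}(\Delta)+1)$.
\end{IEEEproof}

Information carried by $V$ thus costs $\beta$ per nat instead of $1$. We need a decoder pair for which $I(S;V)$ is large and the $\chi^2$ term is small.

\subsection{Proof of Theorem~\ref{thm:first}}

Fix $\eta\in(0,1)$ and let $R=\frac12\log(1/D)$. We choose $m$ large and hold it fixed while $\tau\to0$. The parameter $\Delta$ ranges over a small neighborhood of $D$.

\emph{Step 1: a codebook read from the channel.} Let $M=\lceil e^{m(R+2\eta)}\rceil$ and $k=2mM$. Split each vector in $\R^k$ into $M$ blocks of length $2m$, indexed by $j$. Let $A=(\Sigma-\Delta I)^{1/2}$, and let $A_1$ and $A_2$ be its first and last $m$ rows.

Under $\nu$, with probability $1-\eta$ the index $w$ is a uniform $j\in\{1,\dots,M\}$, and Rx$_i$ outputs $A_iy_{i,j}$. With probability $\eta$ it is a pair $(b_1,b_2)\sim\mu$, and Rx$_i$ outputs $b_i$. This gives
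\[
F_0(s|y_1,y_2)=\frac{1-\eta}{M}\sum_{j=1}^M\varphi\big(s-(A_1y_{1,j},A_2y_{2,j})\big)+\eta\,p(s).
\]
Since $AV_j\sim\mu$, we have $\E F_0(s|V,V)=p(s)$. The entropy of this mixture satisfies
\[
h(S|V)\le\log2+(1-\eta)(\log M+m\log2\pi e\Delta)+\eta\,h(S),
\]
and hence
\begin{equation}\label{eq:info}
I(S;V)\ge(1-\eta)\big(mR_{12}(\Delta)-\log M\big)-\log2 .
\end{equation}

\emph{Step 2: corrections that vanish when $y_1=y_2$.} The receivers read slightly different codebooks, and the resulting loss can be of the same order as the gain. We modify the second branch of the decoders to cancel this loss.

Consider any finite list of $N$ terms $(l,a,f_1,f_2,\omega)$. Here $l\in\{1,\dots,k\}$ is a coordinate, $\omega\in\R$, and $a$ is smooth with compact support in $\R^k$. The functions $f_1,f_2$ are smooth with compact support in $\R^m$ and have integral zero. Choose a cube in $\R^m$ that contains the supports of all the $f_i$, and let $u$ be the uniform density on it. Rescale so that $|a|\le1$ and $|f_i|\le u$. Since $\mu$ is nondegenerate, there is a $\kappa>0$ with $\mu\ge2\kappa\,u\otimes u$ for all $\Delta$ near $D$.

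Remove the part $\kappa\,u\otimes u$ from $\mu$ and replace it by the following rule. The index $w$ specifies a uniformly chosen term of the list, a uniform phase $\theta\in[0,2\pi)$, and two independent seeds. Rx$_1$ and Rx$_2$ use their respective seeds to draw their estimates from the densities
\[
u+f_1\,a(y_1)\sin(\theta+\omega y_1^{(l)})\qquad\text{and}\qquad u+f_2\cos(\theta+\omega y_2^{(l)}),
\]
where $y^{(l)}$ is coordinate $l$ of $y$. Each receiver uses only $w$ and its own observation. Averaging over $\theta$ gives
\begin{equation}\label{eq:F}
F=F_0+\frac{\eta\kappa}{2N}\sum_{\text{terms}}a(y_1)\sin\big(\omega(y_1^{(l)}-y_2^{(l)})\big)\,\big((f_1\otimes f_2)*\varphi\big)(s).
\end{equation}
The part of $\mu$ that remains is at least $\mu/2$, so $F\ge\eta p/2$. Moreover, $F(s|v,v)=F_0(s|v,v)$, and we denote this density by $\bar F(s|v)$. Thus Lemma~\ref{lem:steer} applies, and \eqref{eq:info} is unchanged.

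At $\Delta=D$, define
\[
\partial_lF(s,v)=\frac{d}{d\tau}F(s|v+\tau\mathbf e_l,v-\tau\mathbf e_l)\Big|_{\tau=0},\qquad
\|G\|_*^2=\E\int\frac{G(s,V)^2}{\bar F(s|V)}\,ds,
\]
where $\mathbf e_l$ is the $l$th unit vector. For a fixed list and a fixed $\kappa$, the $\chi^2$ term of \eqref{eq:steer} satisfies
\begin{equation}\label{eq:fisher}
\lim_{\tau\to0,\ \Delta\to D}\tau^{-2}\,\E\chi^2=\sum_{l=1}^k\|\partial_lF\|_*^2 .
\end{equation}
Indeed, $F\ge\eta p/2$, so it suffices that the difference quotients converge in mean square as elements of $L^2(ds/p)$. For the sum in \eqref{eq:F} this is immediate. For $F_0$, the map $b\mapsto\varphi(\cdot-b)$ is continuously differentiable into $L^2(ds/p)$, with
\[
\int\frac{\|\nabla\varphi(s-b)\|^2}{p(s)}\,ds\le C(1+\|b\|^2)\exp\big(b^T(2\Sigma-\Delta I)^{-1}b\big).
\]
The centers $b$ are Gaussian with covariance $\Sigma-\Delta I+O(\tau^2)$, and twice this matrix is strictly smaller than $2\Sigma-\Delta I$. The right side is therefore uniformly integrable, which proves \eqref{eq:fisher}.

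A term of the list with coordinate $l$ adds $(\eta\kappa\omega/N)\,a(v)\,((f_1\otimes f_2)*\varphi)(s)$ to $\partial_lF$, and does not affect the other derivatives. The frequency $\omega$ is arbitrary. Let $\mathcal G$ be the linear span of all functions $a(v)((f_1\otimes f_2)*\varphi)(s)$. We can then add any element of $\mathcal G$ to each $\partial_lF_0$ separately. So the right side of \eqref{eq:fisher} can be brought arbitrarily close to $\sum_l\delta_l^2$, where $\delta_l$ is the distance in $\|\cdot\|_*$ from $\partial_lF_0$ to $\mathcal G$. In Steps 3 and 4 we take $\Delta=D$ and prove that
\begin{equation}\label{eq:small}
\sum_{l=1}^k\delta_l^2=o(m)\qquad\text{as }m\to\infty .
\end{equation}

\emph{Step 3: only the marginals cannot be corrected.} By Hilbert space duality,
\begin{equation}\label{eq:dual}
\delta_l=\sup_\zeta\ \E\int\zeta(s,V)\,\partial_lF_0(s,V)\,ds .
\end{equation}
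The supremum is over all $\zeta$ with $\E\int\zeta^2\bar F\,ds\le1$ and $\E\int\zeta G\,ds=0$ for every $G\in\mathcal G$. We claim that each such $\zeta$ has the form
\begin{equation}\label{eq:additive}
\zeta(s,v)=\zeta_1(s_1,v)+\zeta_2(s_2,v),\qquad\sum_{i=1}^2\E\int\zeta_i(s_i,V)^2p_1(s_i)\,ds_i\le\frac1{\eta(1-\rho)} .
\end{equation}

Since $\bar F\ge\eta p$, we have $\E\int\zeta^2p\,ds\le1/\eta$. For almost every $v$, the function $\zeta(\cdot,v)$ is thus in $L^2(p)$, and the smooth function $\zeta(\cdot,v)*\varphi$ has integral zero against every $f_1\otimes f_2$. (Use a countable dense family of the $f_i$.) Call a multi-index $\alpha$ \emph{mixed} if it involves a coordinate of $s_1$ and a coordinate of $s_2$. Taking $f_1$ and $f_2$ to be derivatives of test functions shows that $\partial^\alpha(\zeta*\varphi)=0$ for mixed $\alpha$. Integrating against $\mu$ gives $\int\zeta\,\partial^\alpha p\,ds=0$.

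The Hermite polynomials $\partial^\alpha p/p$ with $|\alpha|=r$ form a basis of the $r$th Wiener chaos of $L^2(p)$. The mixed ones are orthogonal to all functions of $s_1$ alone and to all functions of $s_2$ alone. For $r\ge1$, counting dimensions shows that their orthogonal complement in this chaos is the sum of the $r$th chaoses of $S_1$ and of $S_2$. The correlation between centered functions of $S_1$ and of $S_2$ is at most $\rho$. Summing over $r$, and placing the constant term in $\zeta_1$, proves \eqref{eq:additive}.

\emph{Step 4: the marginals are insensitive to the codebook.} We use a truncation of the kind used for soft covering \cite{Wyner}. If coordinate $l$ lies in block $j$, then
\[
\partial_lF_0(s,v)=\frac{1-\eta}{M}\,\varphi(s-Av_j)\,\ell_l(s-Av_j),
\]
where $\ell_l$ is the corresponding component of $\ell(z)=(A_1^Tz_1-A_2^Tz_2)/D$. Note that $\|\ell(z)\|^2\le2\|z\|^2/D^2$.

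Let $\E_0$ denote expectation with $b\sim\mu$ and $s=b+z$, where $z\sim\varphi$ is independent of $b$, and with $\ell$ evaluated at $z$. Let $\varphi_1$ be the density of $\mN(0,DI_m)$, and define
\[
\mathcal T=\big\{(s,b):\ \varphi_1(s_i-b_i)\le e^{m(R+\eta)}p_1(s_i),\ i=1,2\big\}.
\]
The quantity $\log(\varphi_1(s_i-b_i)/p_1(s_i))$ is a sum of $m$ i.i.d.\ terms with mean $R$, so the probability of $\mathcal T$ tends to one. Also, $\E_0\|\ell\|^2=O(m)$ and $\E_0\|\ell\|^4=O(m^2)$. Hence $\E_0[\|\ell\|^2\mathbf 1_{\mathcal T^c}]=o(m)$.

Split the integral in \eqref{eq:dual} according to whether $(s,AV_j)\in\mathcal T$. Since $\bar F\ge(1-\eta)\varphi(s-Av_j)/M$, the Cauchy--Schwarz inequality bounds the square of the part outside $\mathcal T$ by $M^{-1}\E_0[\ell_l^2\mathbf 1_{\mathcal T^c}]$. For the part inside $\mathcal T$, integrating out the other source gives
\[
\E\int\zeta_i(s_i,V)^2\,\mathbf 1_{\mathcal T}(s,AV_j)\,\varphi(s-AV_j)\,ds\le e^{m(R+\eta)}\,\E\int\zeta_i(s_i,V)^2p_1(s_i)\,ds_i .
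\]
By Cauchy--Schwarz and \eqref{eq:additive}, the square of this part is at most $2e^{m(R+\eta)}\E_0[\ell_l^2]/(M^2\eta(1-\rho))$. Summing over the coordinates of all $M$ blocks yields
\[
\sum_l\delta_l^2\le2\,\E_0\big[\|\ell\|^2\mathbf 1_{\mathcal T^c}\big]+\frac{4e^{m(R+\eta)}}{M\eta(1-\rho)}\,\E_0\|\ell\|^2 .
\]
Since $M\ge e^{m(R+2\eta)}$, this proves \eqref{eq:small}.

\emph{Step 5: conclusion.} Let $\gamma<R_{12}(D)-R=\frac12\log((1-\rho^2)/D)$. Choose $\eta$ small, then $m$ large, and then a finite list of corrections. Since $\tau^2=(1-\beta)/\beta$, equations \eqref{eq:steer}, \eqref{eq:info}, \eqref{eq:fisher} and \eqref{eq:small} give
\begin{equation}\label{eq:legendre}
\inf_{D'}\big[e(D')+D'/\Delta\big]\le R_{12}(\Delta)+1-(1-\beta)\gamma
\end{equation}
for all $\beta<1$ close enough to $1$ and all $\Delta$ close enough to $D$.

By Theorem~\ref{thm:lb} and \eqref{eq:E0}, the convex functions $e$ converge pointwise to $R_{12}$ on $(0,1-\rho)$ as $\beta\to1$. Their subgradients at $D$ therefore converge to $R_{12}'(D)=-1/D$. For each $\beta$, choose $\Delta$ so that $-1/\Delta$ is a subgradient of $e$ at $D$. Then $\Delta\to D$, and the infimum in \eqref{eq:legendre} is attained at $D'=D$. Convexity of $R_{12}$ gives $R_{12}(\Delta)+1-D/\Delta\le R_{12}(D)$. Hence, for $\beta$ close to $1$,
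\[
e(D)\le R_{12}(D)-(1-\beta)\gamma .
\]
Since $\gamma$ was arbitrary, \eqref{eq:first} follows. \hfill$\blacksquare$

\begin{remark}
The corrections in Step 2 are obtained by a density argument. The proof gives no rate for the $o(1-\rho_z)$ term, and no uniformity in $D$ or $\rho_s$.
\end{remark}

\section{Numerical Results}\label{sec:num}

The threshold $\rho^*$ equals $1/3$ for independent noises, $1/7$ for $\rho_z=0.5$, and $1/39$ for $\rho_z=0.9$. The tradeoff curves in \cite{MKDG} are plotted for $(\rho_s,\rho_z)=(0.2,0.5)$, $(0.9,0.5)$, $(0.8,0.9)$ and $(0.8,-0.9)$. In all four cases, Theorem~\ref{thm:strict}(a) shows that the best plotted upper bound is not tight at any $D<\sigma_s^2$. In the first three, Theorem~\ref{thm:strict}(b) shows that no SSCC scheme is optimal either.

The table below gives the energy saved relative to $E_0(D)$, divided by $\sigma_z^2(1-\rho_z)/2$, in the limit $\rho_z\to1$. It is computed from Theorem~\ref{thm:first} with $\sigma_s^2=1$ and $\rho_s=0.9$.
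\begin{center}
\begin{tabular}{l|ccc}
 & $D=0.09$ & $D=0.05$ & $D=0.01$\\ \hline
Best SSCC & $0.105$ & $0.693$ & $2.303$\\
Optimum & $0.747$ & $1.335$ & $2.944$
\end{tabular}
\end{center}
For $\rho_s\ne0$, the fraction of the optimal first-order saving that SSCC obtains tends to zero as $D$ approaches $\sigma_s^2(1-|\rho_s|)$.

\section{Conclusions}\label{sec:conc}

On the symmetric GBCF with $|\rho_s|,|\rho_z|<1$, feedback saves energy at every nontrivial distortion. When $|\rho_s|\ge(1-\rho_z)/(3+\rho_z)$, no separation-based scheme obtains the full saving. For fixed $\rho_s$ and $D<\sigma_s^2(1-|\rho_s|)$, the lower bound of Theorem~\ref{thm:lb} is the exact EDT to first order as $\rho_z\to1$.

For $\rho_s=0$, Theorems~\ref{thm:lb} and~\ref{thm:sep} coincide. For $\rho_s\ne0$, the exact EDT at a fixed noise correlation remains open. In particular, we do not know whether $E(D)=\Esep(D)$ when $\rho_z$ is fixed and $|\rho_s|$ is small.

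\end{document}
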